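\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{exa}[theo]{Example}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newcommand{\F}{{\mathbb F}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\CC}{{\mathcal C}}
\newcommand{\SSS}{{\mathcal S}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cL}{{\mathcal L}}
\DeclareMathOperator{\Fr}{Fr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\act}{act}

\begin{document}
\title{Expanding tail-biting trellises\\ in order to reduce them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A local move replaces one state space of a linear tail-biting trellis, and the two incident constraint codes, by spaces of any size while preserving the code. It is shown that two trellises for the same code, with one field symbol per section and state dimensions at most~$s$, are joined by local moves during which no dimension exceeds the larger of its initial and final values by more than $O(\log s)$. This order is optimal: over every finite field there are non-minimal Koetter--Vardy trellises from which no smaller trellis can be reached unless the largest state dimension first grows by $\Omega(\log s)$. In contrast, one auxiliary dimension always suffices to reach some Koetter--Vardy trellis.
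\end{abstract}

\section{Introduction}\label{S-Intro}
The subject of this paper is the transformation of linear tail-biting trellises by local steps. A conventional trellis can be brought to minimal form one state space at a time, and nothing ever has to grow in the process~\cite{Va98}. On a circular time axis this is no longer true. Gluesing-Luerssen and Forney~\cite{GLF12,GLF13} studied the tail-biting trellises at which local reduction stops, and found that they need not even belong to the class of KV-trellises, which by Koetter and Vardy~\cite{KoVa03} contains all minimal ones.

Several reductions in~\cite{GLF12} begin by making the trellis larger. A branch or a state is added, and only then can something be trimmed. Suppose that such auxiliary dimensions may be kept for as many steps as we like. \emph{How much must a trellis grow before it can be made smaller?} This question does not seem to have been considered.

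We first show that one auxiliary dimension is enough to reach a KV-trellis. Next we show that any two trellises for a code, with state dimensions at most~$s$, can be joined using $O(\log s)$ auxiliary dimensions, whatever the length of the code. In particular, this many suffice to reach a minimal trellis. Finally, we construct non-minimal trellises for which $\Omega(\log s)$ auxiliary dimensions are needed to reach any smaller trellis. The lower bound allows arbitrary linear trellises along the way, and its proof follows a trellis and its dual together. The relation to earlier work is discussed in Section~\ref{S-Summary}.

\medskip
We use the following notation. Throughout, $\F$ is a finite field and $\CC\subseteq\F^n$, $n\geq3$, is a linear code of dimension~$k$ with a fixed coordinate order. A \emph{trellis}~$T$ consists of finite-dimensional \emph{state spaces}~$\SSS_i$ and linear \emph{constraint codes} $\CC_i\subseteq\SSS_i\times\F\times\SSS_{i+1}$, $i\in\Z_n$, whose elements are the \emph{branches}. A \emph{trajectory} is a word $c\in\F^n$ together with states~$v_i$ such that $(v_i,c_i,v_{i+1})\in\CC_i$ for all~$i$. If the words of the trajectories form~$\CC$, then $T$ is a trellis \emph{for}~$\CC$. It is \emph{observable} if no word has two trajectories.

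We call an index a \emph{time} when it labels a state space and a \emph{position} when it labels a symbol or a constraint code. Position~$i$ lies between times~$i$ and $i+1$, so times and positions form a circle of $2n$ \emph{sites}. The \emph{profile} $p(T)\in\Z^{2n}$ lists the dimensions of all~$\SSS_i$ and~$\CC_i$. Inequalities, maxima and added constants are understood sitewise. We write $\sigma_i(T)=\dim\SSS_i$ and $\sigma_{\max}(T)=\max_i\sigma_i(T)$. A trellis~$T'$ is \emph{strictly smaller} than~$T$ if $\sigma_i(T')\leq\sigma_i(T)$ for all~$i$, with at least one strict inequality. A trellis is \emph{minimal} if its code has no strictly smaller one.

The main notion of the paper is the following.

\begin{defi}\label{D-Route}
Let $2\leq t<n$. A \emph{$t$-move} replaces $t$ consecutive constraint codes, and the $t-1$ state spaces between them, by arbitrary ones so that the code is preserved. A \emph{$t$-route} is a finite sequence of trellises in which consecutive members differ by a $t$-move. For $t=2$ we speak of \emph{local moves} and \emph{routes}. The \emph{overhead} of a route from~$T$ to~$T'$ is the least $h\geq0$ such that all its members~$U$ satisfy
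\[
  p(U)\leq\max\{p(T),p(T')\}+h .
\]
\end{defi}

The \emph{local reductions} of~\cite{GLF12} are the local moves that raise no entry of the profile. Note that routes can be reversed, and that a trellis isomorphism is a succession of local reductions.

\section{Exchanging Generators}\label{S-Exch}
We briefly recall the product construction. A \emph{span} $[a,b]$ is the arc of sites from position~$a$ to position~$b$. A \emph{generator}~$g$ is a nonzero codeword together with a span that contains its support. The indicator vector of this span is denoted by $\chi_g\in\Z^{2n}$.

Let $B$ be a set of generators. In the \emph{product trellis}~$T_B$, the space~$\SSS_i$ has one basis vector~$\varepsilon_g$ for each $g\in B$ whose span contains time~$i$. The code~$\CC_i$ is generated by the branches $(\varepsilon_g,g_i,\varepsilon_g)$, $g\in B$, where $\varepsilon_g$ is read as zero at times outside the span. This is a trellis for the code generated by~$B$, and $p(T_B)\leq\sum_{g\in B}\chi_g$. We call $B$ a \emph{basis} if its codewords form a basis of~$\CC$. In this case $T_B$ is observable and equality holds. An \emph{exchange} replaces one member of a basis so that the result is again a basis.

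The first lemma collects known facts.

\begin{lemma}\label{L-Prod}
Every trellis for~$\CC$ can be turned into~$T_B$, for some basis~$B$, by local reductions.
\end{lemma}
\begin{IEEEproof}
Restricting a state space or a constraint code to its elements that lie on trajectories is a local reduction. An unobservable trellis has a local reduction that lowers a state dimension \cite[Thm.~III.1]{GLF12}. We thus arrive at an observable trellis in which all states and branches lie on trajectories.

By the Factorization Theorem (\cite{KoVa02}; see also~\cite{CoBo15}), a trellis with the latter property is isomorphic to a product trellis, provided that we also admit the zero word as a factor and the whole circle as a span. Dependent factors without states may be discarded, and then observability makes the remaining codewords independent. From a span that is the whole circle we delete time~$0$, which is a local reduction.
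\end{IEEEproof}

\begin{lemma}\label{L-Exch}
If $B'$ arises from the basis~$B$ by an exchange, then $T_B$ and~$T_{B'}$ are joined by a route whose members have profile at most $p(T_B)+1$.
\end{lemma}
\begin{IEEEproof}
Each space of~$T_B$ is a subspace of the corresponding space of $T_{B\cup B'}$. Enlarge the state spaces one at a time, and then the constraint codes. The code of any intermediate trellis lies between those of~$T_B$ and $T_{B\cup B'}$, and so equals~$\CC$. Do the same for~$T_{B'}$ and reverse the steps.
\end{IEEEproof}

\medskip
We will use the following observation repeatedly. Suppose that the codeword of $g\in B$ is a linear combination of generators whose spans lie in that of~$g$. One of these is independent of $B\setminus\{g\}$, and exchanging~$g$ for it does not raise the profile. We call this a \emph{shortening}.

Recall that $T_B$ is a \emph{KV-trellis}~\cite{KoVa03,GLF13} if the spans of the basis~$B$ have distinct starts and distinct ends, and are shortest. The latter means that each $g\in B$ with span $[a,b]$ has $g_ag_b\neq0$, and that no codeword which is nonzero at~$a$ is supported in a shorter span starting at~$a$.

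\begin{theo}\label{T-KV}
Every trellis~$T$ is joined by a route of overhead at most~$1$ to a KV-trellis~$T'$ with $p(T')\leq p(T)$.
\end{theo}
\begin{IEEEproof}
Apply Lemma~\ref{L-Prod}. Then, as long as possible, exchange some $g\in B$ for a generator whose span is strictly contained in that of~$g$. By Lemma~\ref{L-Exch} the overhead is at most~$1$.

Let $g$ belong to the final basis and have span $[a,b]$. Clearly $g_ag_b\neq0$. If a codeword~$c$ with $c_a=g_a$ were supported in a shorter span starting at~$a$, then $g=c+(g-c)$ would yield a strict shortening. The same holds for the end~$b$. Hence two members with a common start or end have the same span. Subtracting a multiple of one from the other would then give a further exchange.
\end{IEEEproof}

\medskip
Overhead~$0$ does not suffice here. There are trellises that are not KV and admit no local reduction other than isomorphisms \cite[Sec.~8]{GLF13}.

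\begin{exa}
Consider the binary generators $01110$, $10010$, $01101$ with spans $[1,3]$, $[3,0]$, $[2,1]$, as in \cite[Fig.~1(a)]{GLF12}. The state dimensions are $(2,1,1,2,2)$. The third generator can be exchanged for $00011$ with span $[3,4]$. Along the route of Lemma~\ref{L-Exch} the state dimensions rise to $(2,1,1,2,3)$ and then drop to $(1,0,1,1,2)$.
\end{exa}

\section{Sufficiency of Logarithmic Overhead}\label{S-Suff}
Any two bases are linked by exchanges, but in a careless order many new spans may pile up at one site. We avoid this by passing through fractional bases.

Let $B,B'$ be bases and $E=B\cup B'$. Let $P\subseteq[0,1]^E$ be the convex hull of the indicator vectors of the bases contained in~$E$. This is a matroid base polytope, so each of its edges is parallel to a difference of two unit vectors~\cite{GGMS87}. For $x\in P$ put
\[
  \Lambda x=\sum_{g\in E}x_g\chi_g,\qquad \Fr(x)=\{g\mid 0<x_g<1\}.
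\]
The next lemma is an iterated rounding step. The grouping idea goes back to Karmarkar and Karp~\cite{KaKa82}, and rounding within a base polytope is used in~\cite{KLS12}.

\begin{lemma}\label{L-Round}
Let $u\geq96$, let $x\in P$ satisfy $|\Fr(x)|\leq u$, and let $\ell$ be an affine function on~$P$. Then some $z\in P$ agrees with~$x$ outside $\Fr(x)$ and satisfies
\[
  \ell(z)=\ell(x),\quad |\Fr(z)|\leq \tfrac{u}{12},\quad \|\Lambda z-\Lambda x\|_\infty\leq192 .
\]
\end{lemma}
\begin{IEEEproof}
Number the sites $1,\ldots,2n$, and let $\alpha_g$ and~$\beta_g$ be the first and last site of the span of~$g$. Then
\begin{equation}\label{e-chi}
  \chi_g(\xi)={\bf 1}_{\alpha_g\leq\xi}-{\bf 1}_{\beta_g<\xi}+{\bf 1}_{\alpha_g>\beta_g}.
\end{equation}
Sort $\Fr(x)$ by~$\alpha_g$ and cut it into consecutive groups of size~$96$, leaving fewer than~$96$ elements at the end. Do the same for~$\beta_g$. Consider the points of~$P$ that agree with~$x$ outside $\Fr(x)$ and share with~$x$ the sum over each group, the sum over $\{g\mid\alpha_g>\beta_g\}$, and the value of~$\ell$. They form a nonempty polytope. Let $z$ be one of its vertices.

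Each of the first two terms of~\eqref{e-chi} selects from $\Fr(x)$ some full groups and fewer than~$96$ further elements. The third term contributes equally to $\Lambda z$ and $\Lambda x$. This gives the bound~$192$.

Let $\Phi$ be the smallest face of~$P$ containing~$z$. The coordinates outside $\Fr(x)$ are constant on~$\Phi$, and we imposed at most $u/48+2$ other equations. Since $z$ is a vertex, $\dim\Phi\leq u/48+2$. The directions of~$\Phi$ are generated by $\dim\Phi$ edges, so at most $2\dim\Phi$ coordinates vary on~$\Phi$. All others equal $0$ or~$1$. Thus $|\Fr(z)|\leq u/24+4\leq u/12$.
\end{IEEEproof}

\medskip
We now round an entire path, bisecting it at the same time.

\begin{prop}\label{P-Path}
If $|B\triangle B'|\leq2\mu$, then $B$ can be turned into~$B'$ by exchanges so that all intermediate bases~$A$ satisfy
\[
  p(T_A)+1\leq\max\{p(T_B),p(T_{B'})\}+1000\log_2(\mu+2).
\]
\end{prop}
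\begin{IEEEproof}
Denote the maximum by~$\bar p$. For $x,y\in P$ let $\Delta(x,y)=\Fr((x+y)/2)$. Outside this set, $x$ and~$y$ are equal and integral. Call a sequence in~$P$ from ${\bf 1}_B$ to ${\bf 1}_{B'}$ a \emph{$(u,h)$-chain} if $\Lambda x\leq\bar p+h$ for all its members and $|\Delta(x,y)|\leq u$ for consecutive ones. The two endpoints alone form a $(2\mu,0)$-chain.

We claim that a $(u,h)$-chain with $u\geq96$ gives rise to a $(3u/4,h+384)$-chain. First round every member by Lemma~\ref{L-Round}, with $\ell=0$. This fixes the endpoints, enlarges no set~$\Delta$, and adds at most $192$ to~$h$. For consecutive members $x,y$ of the new chain, put
\[
  D=\{g\mid\{x_g,y_g\}=\{0,1\}\},\quad \ell(z)=\sum_{g\in D}|z_g-x_g| .
\]
The function~$\ell$ is affine on~$P$. Round $(x+y)/2$ by Lemma~\ref{L-Round} with this~$\ell$, and insert the result~$z$ between~$x$ and~$y$. Then $\Lambda z\leq\bar p+h+384$ and $\ell(z)=|D|/2$.

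An element of $\Delta(x,z)$ outside $\Fr(x)\cup\Fr(y)\cup\Fr(z)$ lies in~$D$ and contributes~$1$ to~$\ell(z)$. Therefore
\[
  |\Delta(x,z)|\leq 3\cdot\tfrac{u}{12}+\tfrac{|D|}{2}\leq\tfrac{3u}{4}.
\]
Since $\sum_{g\in D}|z_g-y_g|=|D|/2$ as well, the same holds for $\Delta(z,y)$. This proves the claim.

After $R$ rounds we have $u<96$, where $R=0$ if $\mu<48$ and $R\leq\log_{4/3}(\mu/36)$ otherwise. Replace each member by a vertex of the smallest face containing it. The bases obtained from consecutive members $x,y$ agree with~$x$ outside $\Delta(x,y)$. They are linked by exchanges within this set, and the intermediate bases satisfy $p(T_A)\leq\Lambda x+96$. Finally, $384R+97\leq1000\log_2(\mu+2)$.
\end{IEEEproof}

\medskip
We can now state the first main result.

\begin{theo}\label{T-Upper}
Let $T$ and~$T'$ be trellises for the same $k$-dimensional code, and let
\[
  \mu=\min\Big\{k,\ \min_i\big(\sigma_i(T)+\sigma_i(T')\big)\Big\}.
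\]
Then $T$ and~$T'$ are joined by a route of overhead at most $1000\log_2(\mu+2)$.
\end{theo}
\begin{IEEEproof}
We may assume that the inner minimum is attained at $i=0$. By Lemma~\ref{L-Prod} we pass from $T$ and~$T'$ to product trellises $T_B$ and~$T_{B'}$.

Let $B_0$ be a basis in minimal-span form on the conventional axis $0,\ldots,n-1$; see~\cite{Va98}. Thus the first nonzero positions of its members are distinct, so are the last ones, and these delimit the spans. A codeword supported in a span that misses time~$0$ is then a combination of members of~$B_0$ whose spans lie inside it.

By shortenings we may therefore arrange that all members of~$B$ whose spans miss time~$0$ belong to~$B_0$. This gives $|B\triangle B_0|\leq2\sigma_0(T)$, and so far the profile has not exceeded $p(T)+1$. After treating~$B'$ in the same way we have $|B\triangle B'|\leq2\mu$. Now apply Proposition~\ref{P-Path} and Lemma~\ref{L-Exch}.
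\end{IEEEproof}

\section{Duality}\label{S-Duality}
A route may pass through trellises that are neither products nor observable, and one move may change a large part of the behavior. For a lower bound we need a quantity that changes slowly nevertheless. It is supplied by the dual trellis.

The dual~$T^\circ$ has the dual spaces~$\hat{\SSS}_i$ as its state spaces. Its branches at position~$i$ are the triples $(\hat v_i,\hat c_i,\hat v_{i+1})$ with
\begin{equation}\label{e-dual}
  \langle v_{i+1},\hat v_{i+1}\rangle=\langle v_i,\hat v_i\rangle+c_i\hat c_i
\end{equation}
for all $(v_i,c_i,v_{i+1})\in\CC_i$. By Forney's duality theorem~\cite{Fo01}, $T^\circ$ is a trellis for~$\CC^\perp$.

For any bilinear form~$N$ on $\CC\times\CC^\perp$ put
\[
  N_i(c,\hat c)=N(c,\hat c)+\sum_{l=0}^{i-1}c_l\hat c_l .
\]
Since $N_n=N_0$, we may take $i\in\Z_n$. Now choose, linearly in $c\in\CC$, a trajectory of~$T$ with word~$c$ and states~$v_i(c)$. Choose $\hat v_i(\hat c)$ in~$T^\circ$ likewise. We call $N(c,\hat c)=\langle v_0(c),\hat v_0(\hat c)\rangle$ a \emph{displacement form} of~$T$. By~\eqref{e-dual} it satisfies $N_i(c,\hat c)=\langle v_i(c),\hat v_i(\hat c)\rangle$ for all~$i$. In coordinates, $N$ and the~$N_i$ are the displacement and state matrices of the BCJR construction of Nori and Shankar~\cite{NoSh06}.

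\begin{prop}\label{P-Forms}
Suppose that $\sigma_{\max}\leq d$ along a $t$-route from~$T$ to~$T'$. Then there is a sequence of bilinear forms, leading from a displacement form of~$T$ to one of~$T'$, such that consecutive members differ by a form of rank at most~$1$, and each member~$N$ has $\rk N_i\leq d$ for all but at most $t-1$ times~$i$.
\end{prop}
\begin{IEEEproof}
Fix the maps $v,\hat v$ for every trellis on the route, and consider one move. The two trellises share a fragment that contains all but $t-1$ of the times, and so do their duals.

Suppose that we assign, linearly, to each $c\in\CC$ a path through this fragment labeled by the symbols of~$c$, and likewise to each $\hat c\in\CC^\perp$ a path through the dual fragment. By~\eqref{e-dual} there is a unique form~$N$ such that $N_i$ is the pairing of the states at every time~$i$ of the fragment. At these times $\rk N_i\leq d$.

Each of the two trellises provides such assignments, and the resulting form is its displacement form. Pass from the first to the second by changing the assigned path for one basis vector of~$\CC$ at a time, and then for one basis vector of~$\CC^\perp$ at a time. Each step changes only one row or one column of the matrix of~$N$.
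\end{IEEEproof}

\medskip
For the rest of this section, let the positions be partitioned into $k$ \emph{blocks} of size at least~$2$, and let $\CC$ be generated by their indicator vectors $r_1,\ldots,r_k$. The positions of block~$j$ cut the times into arcs, the \emph{gaps} of~$j$. Let $\cG$ be the set of all gaps, where gaps of different blocks are regarded as different.

Choose a gap~$G_j$ for each~$j$, and give~$r_j$ the span whose times are those outside~$G_j$. We call the resulting product trellis \emph{pure}. It is a KV-trellis, because the support of every codeword is a union of blocks. Counting spans gives
\begin{equation}\label{e-pure}
  \sigma_i=k-|\{j\mid i\in G_j\}|,\quad \dim\CC_i=\max\{\sigma_i,\sigma_{i+1}\}.
\end{equation}
Every generator is a combination of words~$r_j$ supported in its span. Lemma~\ref{L-Prod} and shortenings therefore join any trellis~$U$ for~$\CC$, with overhead at most~$1$, to a pure trellis of profile at most~$p(U)$.

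Next we associate something like a choice of gaps with an arbitrary form~$N$. If $G$ is a gap of~$j$, then the functional $N_G=N_i(r_j,\cdot)$ on~$\CC^\perp$ is the same for all $i\in G$. Put
\[
  W(N)=\Big\{y\in\F^{\cG}\ \Big|\ \sum_G y_GN_G=0\Big\}.
\]
For a nonempty set~$I$ of times, let $W_I(N)$ consist of the vectors of $W(N)$ that are supported on gaps containing~$I$. A rank-one change of~$N$ changes the map $y\mapsto\sum y_GN_G$ by rank at most~$1$, and hence $\dim W_I(N)$ by at most~$1$. Since each time lies in exactly one gap of each block,
\begin{equation}\label{e-W}
  \dim W_{\{i\}}(N)=k-\rk N_i .
\end{equation}

A family of sets is \emph{laminar} if any two members are nested or disjoint.

\begin{prop}\label{P-Bars}
Let $\cL$ be a laminar family of nonempty sets of times, with union~$\Theta$, such that $G\cap\Theta\in\cL$ for all gaps~$G$. Let $N$ be any bilinear form. Then $\dim W(N)\leq k$, and there are sets $\Gamma_1,\ldots,\Gamma_k$ such that $\Gamma_j$ is empty or a member of~$\cL$ contained in a gap of~$j$, and
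\[
  \dim W_I(N)=|\{j\mid I\subseteq\Gamma_j\}|\quad\text{for all }I\in\cL .
\]
\end{prop}
\begin{IEEEproof}
We omit~$N$ from the notation. Let $\pi:\F^{\cG}\to\F^k$ add up the coordinates belonging to each block. We first show that $\pi$ is injective on~$W$. Let $G$ be the gap of~$j$ that follows position~$a$ and precedes position~$b$. Let $\hat c\in\CC^\perp$ be $1$ at~$a$, $-1$ at~$b$, and zero elsewhere. As a function of~$i$, the value $N_i(r_{j'},\hat c)$ is constant if $j'\neq j$, and is a constant plus ${\bf 1}_{i\in G}$ if $j'=j$. So if $y\in W$ and $\pi(y)=0$, then evaluating the defining equation of~$W$ at~$\hat c$ gives $y_G=0$.

For $I\in\cL$, let $I^+$ be the smallest member strictly containing~$I$. If there is none, put $W_{I^+}=0$. Attach to~$I$ a set of vectors forming a basis of $W_I$ modulo~$W_{I^+}$. Then $\dim W_I$ is the number of vectors attached to members containing~$I$.

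The vectors attached to~$I$ remain independent when restricted to the gaps with $G\cap\Theta=I$, since the kernel of this restriction on~$W_I$ is~$W_{I^+}$. Vectors attached to a member $J\not\subseteq I$ vanish on these gaps. By considering a minimal~$I$ that occurs in a dependency, we see that all attached vectors together are independent.

Their images under~$\pi$ are then independent too. A nonzero term of a nonzero maximal minor assigns to the attached vectors~$y$ distinct blocks~$j$ with $\pi(y)_j\neq0$. If $y$ is attached to~$I$, then some gap of this block~$j$ contains~$I$, and we put $\Gamma_j=I$. For the remaining blocks we put $\Gamma_j=\emptyset$.
\end{IEEEproof}

\medskip
In a pure trellis the trajectory of~$r_j$ has zero states on~$G_j$. If $N$ is a displacement form of this trellis, then $W(N)$ contains the unit vectors of $G_1,\ldots,G_k$. As $\dim W(N)\leq k$, they generate it, and so
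\begin{equation}\label{e-Wpure}
  \dim W_I(N)=|\{j\mid I\subseteq G_j\}| .
\end{equation}

\section{Necessity of Logarithmic Overhead}\label{S-Nec}
By~\eqref{e-pure}, a pure trellis is small where many chosen gaps overlap. We first design a covering puzzle with two solutions that are separated by a barrier. Afterwards we turn it into a code.

A \emph{board} is a row of \emph{cells} with a set of \emph{tokens}. Each token has two intervals of cells, its \emph{home} and its \emph{target}, and every cell lies in as many homes as targets. A \emph{placement} puts each token on one of its intervals. The \emph{deficit} of a cell is the number of homes containing it minus the number of tokens covering it.

Our tokens come in groups with common intervals, arranged along two \emph{rails}. On rail~$+$ we call the target of a token its \emph{inlet} and the home its \emph{outlet}. On rail~$-$ the names are interchanged. A token is \emph{active} if it is placed on its inlet, and $\act(a)$ is the number of active tokens of the group~$a$. Active tokens leave their outlet uncovered, which forces the next groups on the rail to become active. Groups on a rail are linked by three kinds of \emph{pieces}.
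\begin{itemize}
\item A \emph{split} leads from a group~$a$ of size~$qm$ to groups $b_1,\ldots,b_q$ of size~$m$. It is one cell, which is the outlet of~$a$ and the inlet of every~$b_l$. Its deficit is $\act(a)-\sum_l\act(b_l)$.
\item A \emph{join} leads from $b_1,\ldots,b_q$ to~$d$, all of the same size. It is a run of $q$ cells forming the inlet of~$d$. Its $l$th cell is the outlet of~$b_l$ and has deficit $\act(b_l)-\act(d)$.
\item A \emph{fork} leads from~$d$ to $f_1,\ldots,f_q$, all of the same size. It is a run of $q$ cells forming the outlet of~$d$. Its $l$th cell is the inlet of~$f_l$ and has deficit $\act(d)-\act(f_l)$.
\end{itemize}
Whenever we put pieces or rows side by side, we add an unused cell after each of them. This keeps the two intervals of a token from being adjacent, even when the row is closed to a circle.

We define \emph{modules} $M_r$, $r\geq0$. The module~$M_r$ has an \emph{input group}~$a^\pm$ of size $m_r=26\cdot4^r$ on each rail, whose inlet will lie outside the module.

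In~$M_0$, each input is split into $26$ single tokens, and these are joined to one token~$z$. This \emph{terminal} token is common to both rails. Its target is the join on rail~$+$ and its home is the join on rail~$-$, so it is always active on exactly one rail.

To build $M_{r+1}$, take an \emph{outer} copy of~$M_r$ and replace each of its cells by the entire row of a new \emph{inner} copy of~$M_r$. The intervals of the outer copy become unions of such rows. Next to this long row put, on each rail, a split from the new input to four new groups of size~$m_r$, a join from these to one new group, and a fork from that group to the inputs of all copies, outer and inner. Nesting of this kind is a familiar way to accumulate discrepancy; see~\cite{Ma99}. The role of the rails is to make all copies fail in the same placement.

\begin{lemma}\label{L-Module}
Let $\theta_r=13\cdot4^r-12\cdot2^r$. If both inputs of~$M_r$ have at least $\theta_r$ active tokens, then some cell has deficit at least~$2^r$. Moreover, $M_r$ has at most $2^{7\cdot2^r}$ cells and at most this many tokens.
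\end{lemma}
\begin{IEEEproof}
We have $\theta_0=1$. If no deficit in~$M_0$ were positive, then $z$ would be active on both rails.

Now consider $M_{r+1}$ and put $e=2^{r+1}$. We may assume that all deficits in the six new pieces are less than~$e$. Then each input of each copy has at least
\[
  (\theta_{r+1}-e)/4-2e\ \geq\ \theta_{r+1}/4-3e\ =\ \theta_r
\]
active tokens. By induction the outer copy has a cell of deficit at least~$2^r$, and so has the inner copy that replaces this cell. The two deficits add up.

The module~$M_0$ has $58$ cells and $105$ tokens. If $M_r$ has $\lambda$ cells and $\kappa\geq2m_r$ tokens, then $M_{r+1}$ has $\lambda^2+2\lambda+19$ cells and $(\lambda+1)\kappa+18m_r\leq(\lambda+10)\kappa$ tokens. Thus $\max\{\lambda,\kappa\}+10$ starts below~$2^7$ and is at most squared at each step.
\end{IEEEproof}

\medskip
Fix $h=2^r\geq4$ and $m=m_r=26h^2$. We complete~$M_r$ to a board. Write $\rho$ for its input~$a^-$, and let $\rho$ also serve as the first group of rail~$+$. On that rail add a fork from~$\rho$ to $m$ new groups $f_1,\ldots,f_m$, and a join from these to~$a^+$. The fork is the home of~$\rho$, and we denote it by~$I$. A token of~$\rho$ is active on rail~$-$ when it is at home, and on rail~$+$ otherwise.

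The intervals of this board form a laminar family. Apart from the homes of~$\rho$, the only intervals that meet~$I$ are its single cells. We have added $2m+3$ cells and $m^2\leq2^{7h}$ tokens, so there are at most $2^{8h}$ of each.

\begin{lemma}\label{L-Rigid}
If a placement on this board has no positive deficit, then all tokens are at home or all are on their targets.
\end{lemma}
\begin{IEEEproof}
The deficit formulas give two implications on either rail. If a group has an active token, then all terminal tokens that it leads to are active. If all of~$\rho$ is active, then so is the whole rail. Note that every group leads to some terminal token, and $\rho$ leads to all of them on both rails.

Choose a rail on which $\rho$ has an active token. All terminal tokens are active on this rail and hence inactive on the other. So no token is active on the other rail. In particular, all of~$\rho$ is active on the chosen rail, and therefore so is every token of that rail. This is the assertion.
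\end{IEEEproof}

\medskip
We are ready for the second main result.

\begin{theo}\label{T-Lower}
Let $\F$ be any finite field, let $h\geq4$ be a power of two, and let $t\geq2$. There are an integer $s\leq2^{17h}$, a code over~$\F$ of length~$n$ with $t<n\leq2^{42h}t$, and KV-trellises $T,T'$ for this code, with the following properties.
\begin{enumerate}
\item[(a)] $p(T')\leq p(T)$, $\sigma_{\max}(T)=s+1$ and $\sigma_{\max}(T')=s$. In particular, $T$ is not minimal.
\item[(b)] Let $U$ be strictly smaller than~$T$, or let $\sigma_{\max}(U)\leq s$. Then every $t$-route from~$T$ to~$U$ contains a trellis with $\sigma_{\max}\geq s+h$.
\end{enumerate}
\end{theo}
\begin{IEEEproof}
\emph{1) The code.} Take the board above, and let $w$ be the largest number of homes containing a cell. Add \emph{anchors}, that is, tokens whose home and target are one and the same cell, until each cell lies in exactly $w$ homes. Deficits are unaffected. The total number of tokens is $k\leq2^{8h}+2^{16h}\leq2^{17h}$. Put $s=k-w$.

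Close the row to a circle and replace each cell by $k+t$ \emph{marked times}. We identify intervals with their sets of marked times. Between any two consecutive marked times put a \emph{bundle} of positions, with one position for every token that has no interval containing both times. No bundle is empty, since at least two cells carry anchors. Hence $t<n\leq2^{8h}(k+t)k\leq2^{42h}t$.

The positions of token~$j$ form block~$j$, and $\CC$ is the associated code of Section~\ref{S-Duality}. The marked times in a gap of~$j$ form either an interval of~$j$ or a singleton. Thus Proposition~\ref{P-Bars} applies to the family~$\cL$ of all intervals and all marked singletons. Let $T$ and~$T'$ be the pure trellises that choose the gaps of the homes and of the targets, respectively. By~\eqref{e-pure}, both have state dimension~$s$ at all marked times.

\emph{2) The order within a bundle.} Put $\delta=\sigma_i(T)-s$ and $\delta'=\sigma_i(T')-s$. A position begins an interval of its token, ends one, or does neither. Beginning a home lowers~$\delta$ by~$1$, and ending one raises it by~$1$. Targets act on~$\delta'$ in the same way, and anchors act on both. In each bundle equally many homes begin and end. We order its positions as follows:
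\begin{enumerate}
\item[(i)] the beginnings of non-anchor targets;
\item[(ii)] the beginnings and ends of homes, including those of anchors, in pairs with one of each;
\item[(iii)] the ends of non-anchor targets;
\item[(iv)] all other positions.
\end{enumerate}
In~(ii) we pair anchors with anchors and non-anchors with non-anchors as far as possible. The remaining pairs then all have the same effect on~$\delta'$. In a pair of two anchors the beginning comes first. In any other pair the end comes first.

Disregard for a moment the times in the middle of a pair. Then $\delta=0$ throughout, while $\delta'$ falls from~$0$ in~(i), is monotone in~(ii), and rises to~$0$ in~(iii). So $\delta'\leq0$. In the middle of a pair of anchors, both numbers are one less than before the pair. In the middle of any other pair, $\delta=1$ and $\delta'$ has its value from before or after the pair. Such pairs do occur. Hence $\max\delta=1$ and $\delta'\leq\min\{\delta,0\}$ everywhere. Together with~\eqref{e-pure}, this proves~(a).

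\emph{3) The end of the route.} Suppose, contrary to~(b), that $\sigma_{\max}\leq s+h-1$ along a $t$-route from~$T$ to~$U$. In both cases of~(b), we have $\sigma_{\max}(U)\leq s+1$, $\sigma_i(U)\leq s$ at all marked times, and $\sigma_i(U)<\sigma_i(T)$ at some time. Extend the route, with overhead at most~$1$, to a pure trellis~$K$ with $p(K)\leq p(U)$. The bound $s+h-1$ still holds. We claim that $K=T'$.

Call a token \emph{stray} if its gap in~$K$ contains only one marked time. Place every other token on the interval that $K$ chooses, and the stray ones arbitrarily. Each cell has a marked time outside the chosen gaps of the stray tokens. By~\eqref{e-pure} at this time, the cell is covered by at least $w$ non-stray tokens. So no deficit is positive, and Lemma~\ref{L-Rigid} applies.

A non-anchor cannot be stray, since we could then move it alone and contradict that lemma. Each cell is covered by exactly $w$ tokens, so no anchor is stray either. Thus $K$ is $T$ or~$T'$. The first is impossible because $\sigma_i(K)<\sigma_i(T)$ at some time.

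\emph{4) The middle of the route.} Apply Proposition~\ref{P-Forms} to our $t$-route from~$T$ to~$T'$. By~\eqref{e-Wpure}, $\dim W_I$ goes from~$m$ to~$0$, and it changes by at most~$1$ at each step. So some form~$N$ in the sequence has $\dim W_I(N)=m/2$. Let $\Gamma_1,\ldots,\Gamma_k$ be its sets from Proposition~\ref{P-Bars}. By~\eqref{e-W}, all but at most $t-1$ marked times~$i$ satisfy
\begin{equation}\label{e-cover}
  |\{j\mid i\in\Gamma_j\}|>w-h .
\end{equation}
Call a marked time~$i$ \emph{good} if \eqref{e-cover} holds and no $\Gamma_j$ equals~$\{i\}$. As a cell has $k+t$ marked times, it has a good one.

Place token~$j$ on its target if $\Gamma_j$ is nonempty and contained in it, and at home otherwise. If $i$ is good and $i\in\Gamma_j$, then $\Gamma_j$ is not a singleton. It therefore lies in an interval of~$j$, and $j$ is placed there. By~\eqref{e-cover}, all deficits are less than~$h$.

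The only gaps containing~$I$ are those of the homes of~$\rho$. Hence exactly $m/2$ tokens of~$\rho$ have $\Gamma_j=I$. They are at home, which gives $\act(a^-)\geq m/2$ on rail~$-$.

For each of the other $m/2$ tokens of~$\rho$, the set~$\Gamma_j$ meets at most one of the $m$ cells of~$I$. Choose a cell of~$I$, say the $l$th, that meets none of these sets, and a good time~$i$ in it. The tokens counted in~\eqref{e-cover} are then $m/2$ tokens of~$\rho$, some active tokens of~$f_l$, and at most $w-m$ anchors. It follows that $\act(f_l)>m/2-h$. Since the deficits in the last join are less than~$h$,
\[
  \act(a^+)>m/2-2h=13h^2-2h\geq\theta_r .
\]
Both inputs of~$M_r$ thus have at least $\theta_r$ active tokens. By Lemma~\ref{L-Module} some deficit is at least~$h$, a contradiction.
\end{IEEEproof}

\section{Summary and Relation to Earlier Work}\label{S-Summary}
For linear tail-biting trellises with one field symbol per section and $\sigma_{\max}\leq s$, the worst-case overhead of a best route is as follows, over every finite field.
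\begin{center}
\begin{tabular}{l|c}
Destination & Overhead\\ \hline
some KV-trellis that is nowhere larger & $1$\\
some strictly smaller trellis, if one exists & $\Theta(\log s)$\\
a prescribed trellis with $\sigma_{\max}\leq s$ & $\Theta(\log s)$
\end{tabular}
\end{center}
Indeed, the upper bounds are Theorems~\ref{T-KV} and~\ref{T-Upper}. For the logarithmic lower bounds, take $t=2$ and the largest admissible~$h$ in Theorem~\ref{T-Lower}, which forces overhead at least $h-1$. In the same way, the worst case among codes of length at most~$n$ is $\Theta(\log n)$.

Much longer moves do not remove the barrier. For fixed $0<\epsilon<1$, choose $t=2^{\lceil42h/\epsilon\rceil}$ in Theorem~\ref{T-Lower}. Then $t\geq n^{1-\epsilon}$, and $\sigma_{\max}$ must still grow by $\Omega(\epsilon\log n)$.

The closest earlier work is that of Gluesing-Luerssen and Forney~\cite{GLF12,GLF13}, from which the idea of expanding before trimming is taken. They characterize irreducibility on intervals shorter than the minimum span lengths of the code and its dual. In their reductions every auxiliary state dimension is removed again within the same step. Theorem~\ref{T-KV} shows that keeping a single dimension for longer leads from their irreducible trellises to the class of Koetter and Vardy~\cite{KoVa03}. Theorem~\ref{T-Lower} shows that no constant number of dimensions always leads on from there to a minimal trellis.

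Halford and Chugg~\cite{HaCh08} proved that any two graphical models of a linear code are linked by finitely many basic operations. Their operations may change the graph. Here the graph is a fixed cycle, and the issue is the size of the intermediate realizations.

We have made no attempt to optimize the constants. The codes in Theorem~\ref{T-Lower} are interleaved repetition codes built for the purpose, and the theorem makes no claim about particular families such as cyclic codes.

\end{document}
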